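# Optimal Empirical Bernstein Inequalities for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, the empirical Bernstein inequality gives a confidence interval for the mean that is essentially as short as if the variance were known. Existing intervals for Markov chains either replace the asymptotic variance $\sigma^2$ by a proxy or have a remainder that decays more slowly than $1/n$. We remove both losses. From $n$ bounded outputs of a possibly hidden, non-reversible chain and a bound $\tau$ on its mixing time, we compute in linear time a $(1-\delta)$-confidence interval of half-width
$$\sigma\sqrt{2\iota/n}+O\big(\tau\iota\sqrt{\log\iota}/n\big),\qquad \iota=\log(6/\delta).$$
The leading constant and the order $\tau\iota/n$ are optimal. The factor $\sqrt{\log\iota}$ disappears when $\sigma$ is known, and we prove that it cannot be removed when $\sigma$ is unknown. We also determine the minimax rate for estimating $\sigma$, including its logarithmic factor. Finally, we give a time-uniform interval with explicit constants that needs no mixing, only a bound on the span of the bias function.

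## 1 Introduction

We study confidence intervals for the stationary mean $\mu$ of a bounded function of a Markov chain, computed from one trajectory. The problem arises in Markov chain Monte Carlo, in policy evaluation, and in bandits with Markovian rewards. The learner sees only the outputs $X_1,\dots,X_n\in[0,1]$ and knows an upper bound $\tau$ on the mixing time.

For independent data the problem is well understood. Bernstein's inequality gives the half-width $\sigma\sqrt{2\iota/n}+O(\iota/n)$. Its empirical version attains the same bound without knowledge of $\sigma$ (Audibert et al., 2009; Maurer and Pontil, 2009). For a Markov chain, the central limit theorem identifies the right variance as $\sigma^2=\lim_n \mathrm{Var}(X_1+\dots+X_n)/n$. It is natural to ask for an observable interval of half-width close to $\sigma\sqrt{2\iota/n}+\tau\iota/n$.

Two obstacles have stood in the way. First, even when $\sigma$ is known, the available inequalities for general chains lose in one of the two terms (Table 1). Second, $\sigma$ is hard to estimate when it is small. Finite-sample guarantees for estimators of $\sigma^2$ have additive error about $n^{-1/2}$ at best, which contributes $n^{-3/4}$ to the interval.

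A simple example shows the loss. Let $X_t=(1+e_t-e_{t-1})/2$ with independent fair bits $e_t$. Then $\sigma=0$, and the sample mean is within $1/n$ of $\mu$. Bounds based on the marginal variance give $n^{-1/2}$. Empirical Bernstein bounds applied to blocks give $n^{-2/3}$ with the best block length.

| Result | Variance in leading term | Lower-order term | Variance estimated? |
|---|---|---|---|
| Maurer and Pontil (2009), i.i.d. data | $\sigma^2$ | $1/n$ | ✓ |
| Paulin (2015), general chains | $O(\tau\,\mathrm{Var}_\pi X_1)$ | $\tau/n$ | separately |
| Paulin (2015), reversible chains | $\sigma^2+0.8\,\mathrm{Var}_\pi X_1$ | $\tau/n$ | separately |
| Durmus et al. (2023) | $O(\sigma^2)$ | $(\tau/n)^{3/4}$ | × |
| Blocks of length $B$ (e.g., Cousins et al., 2020) | $O(\mathrm{Var}_\pi(X_1+\dots+X_B)/B)$ | at least $B/n$ | ✓ |
| **Theorem 3.2** | $\sigma^2$ | $\tau/n$ | × |
| **Theorem 3.4** | $\sigma^2$ | $\tau/n$ | ✓ |
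| **Lower bound (Theorem 3.6)** | $\sigma^2$ | $\tau/n$ | |

**Table 1: Comparison of deviation bounds.** Lower-order terms are shown for fixed $\delta$, and $\pi$ is the stationary law.

### 1.1 Contributions

Our main result is an empirical Bernstein inequality for uniformly ergodic chains on arbitrary state spaces, from any initial law (Theorem 3.4). To our knowledge it is the first to combine the asymptotic variance, the optimal leading constant and an $O(\tau/n)$ remainder. For fixed $\delta$, its leading term dominates once $n\gtrsim\tau^2/\sigma^2$. A remainder of $(\tau/n)^{3/4}$ would require $n\gtrsim\tau^3/\sigma^4$.

The proof has two ingredients. One is a Bernstein inequality for known $\sigma$ with remainder $O(\tau\iota/n)$. The other is an estimator of $\sigma$ with error $O\big(\tau\sqrt{\iota\log(e+n/(\tau\iota))/n}\big)$, which we prove is minimax optimal for $n\gtrsim\tau\iota^2$.

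We also show that not knowing $\sigma$ costs a factor $\sqrt{\log\iota}$ in the remainder, even for chains that mix in one step. Independent data carry no such cost. Lastly, we give a confidence sequence for any process with bounded bias span, a class that includes periodic chains.

### 1.2 Related Work

**Concentration for Markov chains.** Spectral methods give Bernstein inequalities whose variance proxy is the marginal variance divided by a spectral gap (Lezaud, 1998; Paulin, 2015; Jiang et al., 2018). Regeneration methods recover the asymptotic variance up to constants, with a $\log n$ factor in the remainder (Adamczak, 2008; Lemańczyk, 2021). They also cover geometrically ergodic chains, which we do not. The closest result to Theorem 3.2 is the moment inequality of Durmus et al. (2023), which also uses the Poisson equation.

**Empirical bounds.** Gyori and Paulin (2012) and Paulin (2015) combine concentration inequalities with variance estimators. Cousins et al. (2020) and Mirzaei et al. (2025) estimate variances of blocks. The confidence sequences of Howard et al. (2021) and Waudby-Smith and Ramdas (2024) allow dependence, but they concern conditional means rather than the stationary mean.

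**Estimating the asymptotic variance.** Batch means are classical (Flegal and Jones, 2010). We use differences of adjacent blocks, as in Allan (1966). We cancel bias by combining two block lengths, as in Politis and Romano (1995) and Vats and Flegal (2022). A $\sqrt{\log n/n}$ rate is known for estimating analytic spectral densities of Gaussian series (Efromovich, 1998). Agrawal et al. (2024) estimate $\sigma^2$ with mean squared error $O(1/n)$ when the chain is finite and its state is observed. Our guarantee concerns $\sigma$ itself, holds uniformly down to $\sigma=0$, and does not depend on the state space.

## 2 Preliminaries

**Markov chain basics.** Let $(Z_t)_{t\ge0}$ be a Markov chain with kernel $P$ and arbitrary initial law. Its outputs are $X_t=f(Z_t)\in[0,1]$. For an integer $\tau\ge1$, the class $\mathcal C(\tau)$ consists of the chains with
$$\sup_{z,z'}d_{\rm TV}\big(P^\tau(z,\cdot),P^\tau(z',\cdot)\big)\le 1/2 .$$
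This holds whenever $\tau$ is at least the usual $1/4$-mixing time. Random emissions are covered by adding the output to the state.

Such a chain has a unique stationary law $\pi$. With $\mathrm{sp}(g)=\sup g-\inf g$, it satisfies
$$\mathrm{sp}(P^kg)\le 2^{-\lfloor k/\tau\rfloor}\,\mathrm{sp}(g).\tag{1}$$
We write $\mu=\pi f$, $S_n=\sum_{t=1}^n(X_t-\mu)$ and $\sigma^2=\lim_n\mathrm{Var}_\pi(S_n)/n$. The sample mean is $\bar X_n$.

**Bias function.** The bias $h=\sum_{k\ge1}(P^kf-\mu)$ has span at most $2\tau-1$ by (1). The process
$$M_n=S_n+h(Z_n)-h(Z_0)$$
is a martingale. Its increments satisfy $|\xi_t|\le2\tau$, and $|M_n-S_n|\le2\tau$.

**Additional notation.** Throughout, $\delta\in(0,1)$,
$$\iota=\log(6/\delta),\qquad\Lambda=\log\big(e+n/(\tau\iota)\big).$$
The letters $C,c$ denote positive universal constants that may change between lines. The symbols $\lesssim$ and $\asymp$ hide only such constants.

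## 3 Main Results

We first describe the estimator and the variance quantity used in its analysis. We then give the fixed-sample results, the sequential result and the lower bounds.

### 3.1 Algorithm

Consider a window of $4B$ consecutive outputs, and let $A_1,\dots,A_4$ be the sums of its four blocks of length $B$. Define
$$G=\frac{(A_1+A_2-A_3-A_4)^2-(A_1-A_2)^2}{2B}.$$
For a stretch of $m$ outputs, let $\bar G_B$ be the average of $G$ over its first $\lfloor m/(4B)\rfloor$ disjoint windows. The *bridge* of the stretch is the path of its partial sums after subtracting its own sample mean from each output.

> **Algorithm 1.** Input: $X_1,\dots,X_n$, $\tau$, $\delta$.
>
> 1. Let $k$ be the least odd integer with $k\ge\iota$, and let $m=\lfloor n/(2k)\rfloor$. If $m<32\tau$, return $\hat\sigma=0$.
> 2. Take $k$ consecutive segments of length $2m$. In each segment:
>    - Let $R$ be the largest absolute value of the bridge of the first half.
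>    - Set $B=\min\big\{\lfloor m/4\rfloor,\ \lceil\tau\log_2(m/\tau)+m\tau^2/(R^2+\tau^2)\rceil\big\}$.
>    - Compute $\bar G_B$ on the second half and record $\sqrt{\max\{\bar G_B,0\}}$.
> 3. Return the median $\hat\sigma$ of the recorded values.

The running time is $O(n)$.

### 3.2 Variance Parameters

Let $v(z)=\mathbb E_z\xi_1^2$, so that $\pi v=\sigma^2$. The *cumulative variance* is $V_n=\sum_{t=0}^{n-1}v(Z_t)$.

A single term of $V_n$ can be of order $\tau^2$, yet $\tau$ consecutive terms also have expected sum $O(\tau^2)$. This is the span-based form of the law of total variance, used for Markov decision processes by Zurek and Chen (2024) and Zamir et al. (2026, Lemma 3.2). Applied to the whole trajectory, it gives the worst-case bound $O(\tau n+\tau^2)$. We apply it to windows of length $\tau$ and obtain $n\sigma^2$ with constant one.

**Lemma 3.1.** For every chain in $\mathcal C(\tau)$ we have $\sigma^2\le9\tau$. Moreover, for $x\ge1$, with probability at least $1-e^{-x}$,
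$$\sqrt{V_n}\le\sigma\sqrt n+C\tau\sqrt x .$$

### 3.3 Main Results for the Fixed-Sample Setting

**Theorem 3.2 (Bernstein Inequality with Known Variance).** For every chain in $\mathcal C(\tau)$ and $x\ge1$, with probability at least $1-3e^{-x}$,
$$|\bar X_n-\mu|\le\sigma\sqrt{2x/n}+C\tau x/n .$$

Lemma 3.1 and Theorem 3.2 are proved in Appendix B. Neither requires reversibility or stationarity.

**Theorem 3.3 (Estimation of $\sigma$).** For every chain in $\mathcal C(\tau)$, with probability at least $1-\delta/6$, Algorithm 1 satisfies
$$|\hat\sigma-\sigma|\lesssim\big(\tau+\sigma\sqrt{\tau\Lambda}\big)\sqrt{\iota/n}\lesssim\tau\sqrt{\iota\Lambda/n}.$$

The proof is in Appendix C. The logarithm $\Lambda$ enters only through a relative error. This lets us eliminate it from the interval, as shown in Appendix D.

**Theorem 3.4 (Empirical Bernstein Inequality).** There is a universal constant $C_0$ with the following property. Let
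$$\hat w=\hat\sigma\sqrt{\frac{2\log(5/\delta)}n}+C_0\frac{\tau\iota\sqrt{\log\iota}}n .$$
For every $n\ge1$ and every chain in $\mathcal C(\tau)$, with probability at least $1-\delta$,
$$|\bar X_n-\mu|\le\hat w\le\sigma\sqrt{\frac{2\iota}n}+2C_0\frac{\tau\iota\sqrt{\log\iota}}n .$$

Thus $2\sigma^2\iota/\eta^2+O(\tau\iota\sqrt{\log\iota}/\eta)$ samples certify accuracy $\eta$. A conservative value of $\tau$ affects only the second term. We have not computed $C_0$. The interval of the next subsection has no unspecified constants.

### 3.4 Main Results for the Sequential Setting

Here we drop the Markov and mixing assumptions. Let $X_t\in[0,1]$ be adapted to a filtration, let $\mu\in[0,1]$, and define $S_t$ as before. We say that the process has *bias span at most $H$* if $S_t+h_t$ is a martingale for some adapted process $h_t$ with values in a fixed interval of length $H$. The learner does not observe $h_t$. We write $V_t$ for the predictable quadratic variation of this martingale.

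Chains in $\mathcal C(\tau)$ qualify with $H=2\tau$, and $V_t$ is then the cumulative variance. Every finite irreducible chain qualifies for some $H$, even if it is periodic.

For a path $y_0,\dots,y_t$ and $b>0$, the *tracker* starts at $F_0=0$ and sets $F_k$ to the point of $[y_k-b,y_k+b]$ nearest to $F_{k-1}$. Its movement is $\mathrm{Mov}_b(y)=\sum_k|F_k-F_{k-1}|$. This is a version of truncated variation, which after rescaling converges to the quadratic variation of a diffusion (Łochowski and Miłoś, 2013).

Fix $H\ge1$ and $\varepsilon\in(0,1]$. Let $W^{(t)}$ be the bridge of $X_1,\dots,X_t$, and define
$$b=H/\varepsilon,\qquad d=b+H/2+1,\qquad\widehat V_t=2d\,\mathrm{Mov}_b(W^{(t)})+d^2,$$
$$\lambda_j=\frac{\varepsilon}{4d(1+\varepsilon)^{j}},\qquad x_j=\log\frac{4j(j+1)}\delta,\qquad r_t=(1+\varepsilon)\min_{j\ge1}\Big\{H+\frac{x_j}{\lambda_j}+\frac{\lambda_j\widehat V_t}2\Big\}.$$

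**Theorem 3.5 (Confidence Sequence).** Suppose the bias span is at most $H$. With probability at least $1-\delta$, simultaneously for all $t\ge1$,
$$t\,|\bar X_t-\mu|\le r_t\le(1+C\varepsilon)\sqrt{2V_t\ell_t}+\frac{CH\ell_t}{\varepsilon^2},\qquad\text{where }\ \ell_t=\log\frac{C\log^2(e+V_t/H^2)}{\varepsilon^2\delta}.$$

The proof is in Appendix E. For chains in $\mathcal C(\tau)$, Lemma 3.1 converts $V_t$ into $t\sigma^2$ at any given time.

### 3.5 Lower Bounds

Call an interval *honest* if it is a possibly randomized function of $X_1,\dots,X_n$ that contains $\mu$ with probability at least $1-\delta$ for every chain in $\mathcal C(\tau)$. It need not be centered at the sample mean.

**Theorem 3.6 (Lower Bounds for Intervals).** There are universal constants $c,\delta_0>0$ such that, for $\delta\le\delta_0$, every honest interval has the following properties.

(a) Suppose $n\ge\tau\iota$. On the constant chain $X_t\equiv0$, for which $\sigma=0$, its half-width is at least $\tau\iota/(8n)$ with probability at least $1/2$.

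(b) Suppose $n=\lceil\iota^2\rceil$. On independent fair bits, with probability greater than $\delta$, its half-width is at least
$$\sigma\sqrt{2\iota/n}+c\,\iota\sqrt{\log\iota}/n .$$

Part (a) also shows that some prior bound on $\tau$ is necessary. Part (b) shows that, already for $\tau=1$, neither the leading constant nor the factor $\sqrt{\log\iota}$ in Theorem 3.4 can be improved uniformly in $n$ and $\delta$. Together with Theorem 3.2, it separates known from unknown variance.

**Theorem 3.7 (Lower Bound for Estimation).** Let $\delta\le1/20$ and $n\ge C\tau\iota^2$. For every estimator $\tilde\sigma$ based on the outputs, some finite chain in $\mathcal C(\tau)$ satisfies
$$\mathbb P\big(|\tilde\sigma-\sigma|\ge c\tau\sqrt{\iota\Lambda/n}\big)>\delta .$$

This matches Theorem 3.3 in $n$, $\tau$ and $\delta$. Both lower bounds are proved in Appendix F.

## 4 Technical Highlights

### 4.1 Why the Block Length Depends on the Variance

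The statistic $\bar G_B$ has bias exponentially small in $B/\tau$ and fluctuations of order $(\sigma^2+\tau^2/B)\sqrt{B/m}$. The usual choice is the shortest block that removes the bias. With that choice, the boundary term $\tau^2/B$ dominates when $\sigma$ is small.

Algorithm 1 instead lengthens the blocks until $B\gtrsim\tau^2/\sigma^2$. The error in $\sigma^2$ is then proportional to $\sigma$, so taking a square root loses nothing. This requires $\sigma$ only up to a constant factor, which the bridge provides.

### 4.2 Betting on an Unobserved Martingale

Empirical Bernstein supermartingales normally use squared martingale increments. Here the increments are hidden, but the martingale stays within a known distance of the partial sums. We therefore change the stake only when the tracker moves, as in trading with transaction costs (Davis and Norman, 1990). Between moves the wealth is linear in the martingale. Each move costs an amount proportional to its length, so the total cost is controlled by an observable quantity.

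### 4.3 Proof Sketch for Theorem 3.6(b)

Let each output copy each of its last $L$ predecessors with a small probability $q$, as in the discrete autoregression of Jacobs and Lewis (1983). This increases $\sigma$ by order $qL$. The divergence from independent bits is only $O(nq^2L)$, so an increase of order $\sqrt{L\iota/n}$ cannot be detected at level $\delta$.

The natural state of this process takes $L$ steps to mix. We use a different hidden state, in which the information to be copied travels in tokens. A token dies with high probability at each step, and tokens with longer delays are launched more often to compensate. The resulting chain mixes in one step, while $L$ can be of order $\log(n/\iota)$.

## 5 Conclusion

We proved an empirical Bernstein inequality for Markov chains with the asymptotic variance, the optimal leading constant and a remainder of order $\tau/n$. We also found the minimax rate for estimating $\sigma$ and showed that adapting to $\sigma$ has an unavoidable cost. Our lower bound on that cost is tight for bounded $\tau$ and concerns the $(1-\delta)$-quantile of the width. We do not know whether the factor $\sqrt{\log\iota}$ is needed for the expected width. Extending the results beyond uniform ergodicity and bounded bias is also open.

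## References

- R. Adamczak (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.*
- S. Agrawal, Prashanth L.A., S. T. Maguluri (2024). Markov chain variance estimation: a stochastic approximation approach. arXiv:2409.05733.
- D. Allan (1966). Statistics of atomic frequency standards. *Proc. IEEE.*
- J.-Y. Audibert, R. Munos, C. Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theor. Comput. Sci.*
- C. Cousins, S. Haddadan, E. Upfal (2020). Making mean-estimation more efficient using an MCMC trace variance approach: DynaMITE. Preprint.
- M. Davis, A. Norman (1990). Portfolio selection with transaction costs. *Math. Oper. Res.*
- A. Durmus, E. Moulines, A. Naumov, S. Samsonov, M. Sheshukova (2023). Rosenthal-type inequalities for linear statistics of Markov chains. Preprint.
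- S. Efromovich (1998). Data-driven efficient estimation of the spectral density. *JASA.*
- J. Flegal, G. Jones (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. *Ann. Statist.*
- D. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*
- B. Gyori, D. Paulin (2012). Non-asymptotic confidence intervals for MCMC in practice. Preprint.
- A. Healy (2008). Randomness-efficient sampling within NC¹. *Comput. Complexity.*
- S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*
- P. Jacobs, P. Lewis (1983). Stationary discrete autoregressive-moving average time series generated by mixtures. *J. Time Ser. Anal.*
- B. Jiang, Q. Sun, J. Fan (2018). Bernstein's inequality for general Markov chains. Preprint.
- M. Lemańczyk (2021). General Bernstein-like inequality for additive functionals of Markov chains. *J. Theoret. Probab.*
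- P. Lezaud (1998). Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*
- R. Łochowski, P. Miłoś (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.*
- A. Maurer, M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT.*
- E. Mirzaei, A. Maurer, V. Kostic, M. Pontil (2025). An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. *AISTATS.*
- D. Paulin (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*
- D. Politis, J. Romano (1995). Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.*
- D. Vats, J. Flegal (2022). Lugsail lag windows for estimating time-average covariance matrices. *Biometrika.*
- I. Waudby-Smith, A. Ramdas (2024). Estimating means of bounded random variables by betting. *JRSS B.*
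- G. Zamir, M. Zurek, Y. Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- M. Zurek, Y. Chen (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS.*

## Appendix A: Technical Lemmas

**Lemma A.1 (Freedman, 1975).** Let $M$ be a martingale with $M_0=0$, increments bounded in absolute value by $b$, and predictable quadratic variation $V$. For $u,x>0$,
$$\mathbb P\big(|M_n|\ge\sqrt{2ux}+2bx/3,\ V_n\le u\big)\le2e^{-x}.$$

**Lemma A.2 (Ville's Inequality).** A nonnegative supermartingale satisfies $\mathbb P(\sup_tU_t\ge u)\le\mathbb EU_0/u$.

**Lemma A.3 (Data Processing and Bretagnolle–Huber).** For probability measures $\mathbb P,\mathbb Q$ and an event $E$,
$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2,\qquad\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb Q\|\mathbb P)}.$$

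The next lemma is a variant of the spectral bounds cited in Section 1.2. We prove it for arbitrary starting states, using a recursion like that of Healy (2008).

**Lemma A.4.** Let $(Z_i)$ be a chain in $\mathcal C(1)$ with kernel $Q$. Let $w$ take values in $[0,1]$, and put $\bar w=\pi w$. For $0\le\lambda\le1/16$ and every state $z$,
$$\mathbb E_z\exp\Big(\lambda\sum_{i=0}^{J-1}(w(Z_i)-\bar w)\Big)\le2\exp(21J\lambda^2\bar w).$$

*Proof.* Norms are in $L^2(\pi)$. The adjoint $Q^*$ is a Markov operator, so $Q^*Q$ preserves means and contracts essential spans by a factor $1/2$. For bounded $u$ with $\pi u=0$ and $\|u\|=1$, Jensen's inequality for the spectral measure gives
$$\|Qu\|^{2k}\le\langle u,(Q^*Q)^ku\rangle\le2^{-k}\mathrm{sp}(u).$$
Letting $k\to\infty$ shows that $\|Qu\|\le2^{-1/2}$.

Put $D=e^{\lambda(w-\bar w)}$ and $s=2\lambda\sqrt{\bar w}$. Then $|D-1|\le1/8$, $\|D-1\|\le s$ and $\pi D\le1+\lambda^2\bar w$. Define $u_0=1$ and $u_{i+1}=D\cdot Qu_i$. The expectation to be bounded is $u_J(z)$.

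Let $a_i=\pi u_i$ and $b_i=\|u_i-a_i\|$. From $u_{i+1}=a_iD+D\cdot Q(u_i-a_i)$ we obtain
$$a_{i+1}\le(1+\lambda^2\bar w)a_i+sb_i,\qquad b_{i+1}\le sa_i+\tfrac45b_i,\qquad\mathrm{sp}(u_{i+1})\le\tfrac14a_i+\tfrac58\mathrm{sp}(u_i).$$
The first two inequalities give
$$a_{i+1}+5sb_{i+1}\le(1+21\lambda^2\bar w)(a_i+5sb_i).$$
Hence $a_i\le e^{21i\lambda^2\bar w}$. The third gives $\mathrm{sp}(u_J)\le\max_{i<J}a_i$. Finally, $u_J(z)\le a_J+\mathrm{sp}(u_J)$. ∎

## Appendix B: Proofs of Lemma 3.1 and Theorem 3.2

**Step 1: One window.** Let $K=9\tau^2$ and $w(z)=\mathbb E_zV_\tau=\mathbb E_zM_\tau^2$. Since $|M_\tau|\le3\tau$, we have $0\le w\le K$. Also $\pi w=\tau\sigma^2$, which proves $\sigma^2\le9\tau$.

We now use Khas'minskii's moment argument. We have
$$V_\tau^k\le k!\sum_{0\le t_1\le\dots\le t_k<\tau}v(Z_{t_1})\cdots v(Z_{t_k}).$$
Given the past up to $t_{k-1}$, the sum over $t_k$ has expectation at most $K$. Iterating gives $\mathbb E_zV_\tau^k\le k!\,K^{k-1}w(z)$. Therefore, for $0\le\theta<1/K$,
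$$\mathbb E_ze^{\theta V_\tau}\le\exp\Big(\frac{\theta w(z)}{1-\theta K}\Big).\tag{2}$$

**Step 2: Many windows.** Let $0<\theta\le1/(34K)$, $\beta=2\theta/(1-2\theta K)$ and $J=\lceil n/\tau\rceil$. Put $\Sigma=\sum_{i<J}w(Z_{i\tau})$. Applying (2) with $2\theta$ to successive windows gives $\mathbb Ee^{2\theta V_{J\tau}-\beta\Sigma}\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{\theta V_n}\le\big(\mathbb Ee^{\beta\Sigma}\big)^{1/2}.$$
Apply Lemma A.4 to the kernel $P^\tau$ and the function $w/K$, with $\lambda=\beta K\le1/16$. This yields
$$\mathbb Ee^{\theta V_n}\le\sqrt2\exp\big(\tfrac12J\tau\sigma^2\beta(1+21\beta K)\big)\le C\exp\big(\theta n\sigma^2(1+C\theta\tau^2)\big).$$
The last step uses $J\tau\le n+\tau$ and $\theta\tau\sigma^2\le1$.

By Markov's inequality, with probability at least $1-e^{-x}$,
$$V_n\le n\sigma^2+C\theta\tau^2n\sigma^2+Cx/\theta .$$
Choosing $\theta=\min\{1/(34K),\sqrt x/(\tau\sigma\sqrt n)\}$ gives $V_n\le n\sigma^2+C\tau\sigma\sqrt{nx}+C\tau^2x$. This proves Lemma 3.1.

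**Step 3: The deviation bound.** Apply Lemma A.1 with $b=2\tau$ and $u=(\sigma\sqrt n+C\tau\sqrt x)^2$. Together with Lemma 3.1, it shows that with probability at least $1-3e^{-x}$,
$$|S_n|\le2\tau+\sqrt{2ux}+4\tau x/3\le\sigma\sqrt{2nx}+C\tau x .$$
This proves Theorem 3.2. ∎

Integrating the two tail bounds gives, for every initial law,
$$\mathbb EV_n\lesssim n\sigma^2+\tau^2,\qquad\mathbb ES_n^4\lesssim(n\sigma^2+\tau^2)^2.\tag{3}$$

## Appendix C: Proof of Theorem 3.3

**Lemma C.1.** Let $\tau\le B\le m/4$ and $\kappa=\sigma^2+\tau^2/B$. From any initial law, with probability at least $0.99$,
$$|\bar G_B-\sigma^2|\le C\kappa\big(\sqrt{B/m}+2^{-B/\tau}\big).$$

*Proof.* By (1), the stationary autocovariances satisfy $|\gamma_k|\le2^{-\lfloor k/\tau\rfloor}$. With $\Gamma=2\sum_{k\ge1}k\gamma_k$,
$$\mathrm{Var}_\pi S_B=B\sigma^2-\Gamma+2\sum_{k>B}(k-B)\gamma_k=B\sigma^2-\Gamma+O(\tau^22^{-B/\tau}).$$
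Hence
$$\mathbb E_\pi(A_1-A_2)^2=4\mathrm{Var}_\pi S_B-\mathrm{Var}_\pi S_{2B}=2B\sigma^2-3\Gamma+O(\tau^22^{-B/\tau}).$$
Subtracting this from the same identity at $2B$ cancels $\Gamma$. Thus $|\mathbb E_\pi G-\sigma^2|\lesssim\kappa2^{-B/\tau}$.

The statistic $G$ is unchanged when $\mu$ is subtracted from every output. So (3) and the Markov property give $\mathbb E_zG^2\lesssim\kappa^2$ for all $z$. Let $g(z)=\mathbb E_zG-\mathbb E_\pi G$. Then $\pi g=0$ and $\mathrm{sp}(g)\lesssim\kappa$.

Let $\tilde G_i$ be the value of $G$ on window $i$ minus $\mathbb E_\pi G$. For $i<j$, the Markov property and (1) give
$$|\mathbb E\tilde G_i\tilde G_j|=\big|\mathbb E\big[\tilde G_i\,(P^{4B(j-i-1)}g)(Z_{4Bi})\big]\big|\lesssim\kappa^22^{-(j-i)}.$$
There are at least $m/(8B)$ windows, so $\mathbb E(\bar G_B-\mathbb E_\pi G)^2\lesssim\kappa^2B/m$. Chebyshev's inequality completes the proof. ∎

We now prove the theorem. Note that $k\le3\iota$. If $m<32\tau$, then $n\lesssim\tau\iota$, and the error is $\sigma\le3\sqrt\tau\lesssim\tau\sqrt{\iota/n}$.

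Assume therefore that $m\ge32\tau$, so $m\asymp n/\iota$. Write $L=\log_2(m/\tau)\lesssim\Lambda$ and $s^2=\sigma^2+\tau^2/m$. Fix one segment and condition on everything before it.

**Step 1: The first half.** We claim that with probability at least $0.98$,
$$R^2+\tau^2\asymp ms^2.\tag{4}$$
Since $R\le2\max_{t\le m}|M_t|+4\tau$, Doob's inequality and (3) give the upper bound with probability at least $0.99$.

For the lower bound, take $B_0=\lfloor c_1m\rfloor$. For a small enough constant $c_1$ and a large enough constant $C_1$, Lemma C.1 shows the following. If $m\ge C_1\tau$, then with probability at least $0.99$ the first half satisfies
$$\bar G_{B_0}\ge\sigma^2/2-\tau^2/(2B_0).$$
In every window, $A_1+A_2-A_3-A_4$ is a second difference of the bridge, so its absolute value is at most $4R$. Thus $\bar G_{B_0}\le8R^2/B_0$, and it follows that $16R^2+\tau^2\ge B_0\sigma^2$. If instead $m<C_1\tau$, then $m\sigma^2\lesssim\tau^2$ and the lower bound in (4) is immediate.

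**Step 2: The second half.** Since $m\ge32\tau$, we have $\lfloor m/4\rfloor\ge\tau L$. Hence $B\ge\tau L$ and $2^{-B/\tau}\le\tau/m\le\sqrt{B/m}$. On the event (4), using $\tau^2/s^2\le m$,
$$\tau^2/s^2\lesssim B\lesssim\tau L+\tau^2/s^2 .$$
In particular, $\kappa\lesssim s^2$. The block length depends only on the first half, so Lemma C.1 applies conditionally. With probability at least $0.99$,
$$|\bar G_B-\sigma^2|\lesssim s^2\sqrt{B/m}\lesssim s\Delta,\qquad\Delta=\frac{\tau+\sigma\sqrt{\tau L}}{\sqrt m},$$
where we used $\tau L\le m$.

For real $y$ we have
$$\big|\sqrt{\max\{y,0\}}-\sigma\big|\le\min\big\{|y-\sigma^2|/\sigma,\ |y-\sigma^2|^{1/2}\big\}.$$
If $\sigma\ge\tau/\sqrt m$, use the first bound and $s\le2\sigma$. Otherwise use the second and $s\le2\Delta$. In both cases the recorded value is within $C\Delta$ of $\sigma$.

**Step 3: The median.** Each segment fails with conditional probability at most $0.03$. By a union bound over subsets, at least half of the segments fail with probability at most
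$$2^k(0.03)^{k/2}\le e^{-k}\le\delta/6 .$$
Otherwise $|\hat\sigma-\sigma|\le C\Delta$, which is the first bound of the theorem. The second follows from $\sigma^2\le9\tau$. ∎

## Appendix D: Proof of Theorem 3.4

Apply Theorem 3.2 with $x=\log(4/\delta)$, together with Theorem 3.3. Both conclusions hold with probability at least $1-3\delta/4-\delta/6\ge1-\delta$. With $N=n/(\tau\iota)$, the second reads
$$|\hat\sigma-\sigma|\le C\tau\sqrt{\iota/n}+C\sigma\sqrt{\Lambda/N}.$$

If $N\ge C_2\iota^3$ for a large constant $C_2$, the last term is at most $\sigma/(50\iota)$, because $\Lambda\lesssim N^{1/3}$. Otherwise $\Lambda\lesssim\log\iota$, and we use $\sigma\le3\sqrt\tau$. In both cases,
$$|\hat\sigma-\sigma|\le\frac\sigma{50\iota}+C\tau\sqrt{\frac{\iota\log\iota}n}.$$

Let $\iota'=\log(5/\delta)$. Then
$$\Big(1-\frac1{50\iota}\Big)^2\iota'\ge\iota'-0.04\ge x,\qquad\Big(1+\frac1{50\iota}\Big)^2\iota'\le\iota'+0.06\le\iota .$$
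Writing $\rho=\tau\iota\sqrt{\log\iota}/n$, we obtain
$$\sigma\sqrt{2x/n}-C\rho\le\hat\sigma\sqrt{2\iota'/n}\le\sigma\sqrt{2\iota/n}+C\rho .$$
Since $\iota\ge\log6$, we also have $\tau x/n\lesssim\rho$. Both claims follow when $C_0$ is large enough. ∎

## Appendix E: Proof of Theorem 3.5

Shift $h_t$ so that $|h_t|\le H/2$. Let $\tilde M_t=S_t+h_t$, with increments $\xi_t$ and conditional variances $v_t$. Let $F$ be the tracker of the path $S$, and let $T_t$ be its movement up to time $t$.

**Step 1: The tracker minimizes movement.** Let $F'$ be any path with $F'_0=0$ that stays within $b$ of the tracked path. Then $F_k$ lies between $F_{k-1}$ and $F'_k$, so
$$|F_k-F_{k-1}|+|F_k-F'_k|=|F_{k-1}-F'_k|\le|F_{k-1}-F'_{k-1}|+|F'_k-F'_{k-1}|.$$
Summing shows that $F$ moves no more than $F'$. This holds for any tracked path. Since $W^{(t)}_k=S_k-kS_t/t$, adding or subtracting this linear term from a tracker gives
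$$|\mathrm{Mov}_b(W^{(t)})-T_t|\le|S_t|.\tag{5}$$

**Step 2: A supermartingale.** Fix $0<\lambda<1/d$. Let $\phi(z)=\log(1+\lambda z)-\lambda z$ and $\kappa=\lambda^2d/(1-\lambda d)$. On $[-d,d]$ we have $|\phi'|\le\kappa$ and $\phi\ge-\kappa d/2$. Define
$$U_t=e^{\lambda F_t-\kappa T_t}\big(1+\lambda(\tilde M_t-F_t)\big)=\exp\big(\lambda\tilde M_t+\phi(\tilde M_t-F_t)-\kappa T_t\big).$$
Both $\tilde M_t-F_t$ and $\tilde M_t-F_{t-1}$ lie in $[-d,d]$, because $|S_t-S_{t-1}|\le1$. The Lipschitz bound on $\phi$ therefore gives
$$U_t\le e^{\lambda F_{t-1}-\kappa T_{t-1}}\big(1+\lambda(\tilde M_t-F_{t-1})\big).$$
The right side has conditional expectation $U_{t-1}$. So $U$ is a nonnegative supermartingale, and $U_0\le e^{\lambda H/2}$.

**Step 3: Coverage.** Apply Lemma A.2 to $U$ and to its counterpart for $-S$. With probability at least $1-2e^{-x}$, for all $t$,
$$|S_t|\le H+\frac x\lambda+\frac{\lambda(2dT_t+d^2)}{2(1-\lambda d)}.$$
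By (5), $2dT_t+d^2\le\widehat V_t+2d|S_t|$. Rearranging gives
$$(1-2\lambda d)|S_t|\le H+x/\lambda+\lambda\widehat V_t/2 .$$
Take a union bound over the pairs $(\lambda_j,x_j)$. We have $\sum_j2e^{-x_j}=\delta/2$ and $(1-2\lambda_jd)^{-1}\le1+\varepsilon$. Hence $|S_t|\le r_t$ for all $t$, with probability at least $1-\delta/2$.

**Step 4: Bounding the movement.** Let $F'$ be the tracker of $\tilde M$ with half-width $b'=b-H/2$. It stays within $b$ of $S$, so by Step 1 its movement is at least $T_t$.

Put $z_t=\tilde M_t-F'_t\in[-b',b']$. Whenever $F'$ moves, $z_t$ equals $b'$ times the sign of the move. Hence
$$(z_{t-1}+\xi_t)^2\ge z_t^2+2b'|F'_t-F'_{t-1}|.$$
With $\zeta_s=\xi_s(\xi_s+2z_{s-1})$, summing gives $2b'T_t\le b^2+\sum_{s\le t}\zeta_s$.

The variable $\zeta_s$ has conditional mean $v_s$ and satisfies $|\zeta_s|\le4b|\xi_s|\le8b^2$. For $\theta=\varepsilon/(16b^2)$, the conditional expectation of $e^{\theta\zeta_s}$ is therefore at most $e^{\theta(1+\varepsilon)v_s}$. By Lemma A.2, with probability at least $1-\delta/2$,
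$$\sum_{s\le t}\zeta_s\le(1+\varepsilon)V_t+\iota/\theta\qquad\text{for all }t.$$
Since $d/b'\le1+4\varepsilon$, this implies
$$2dT_t+d^2\le(1+9\varepsilon)V_t+Cb^2\iota/\varepsilon.\tag{6}$$

**Step 5: Width.** On the events of Steps 3 and 4, (5) gives $\widehat V_t\le2dT_t+d^2+2dr_t$. Substitute this and (6) into the definition of $r_t$, and use $(1+\varepsilon)\lambda_jd\le\varepsilon/2$. For every $j$,
$$r_t\le(1+C\varepsilon)\big(x_j/\lambda_j+\lambda_jV_t/2\big)+Cb\iota .$$

Let $\lambda^*=\sqrt{2\ell_t/V_t}$, interpreted as $\infty$ if $V_t=0$. Take the least $j$ with $\lambda_j\le\lambda^*$. Then $j\le1+\lceil\log_{1+\varepsilon}(1+\sqrt{V_t}/H)\rceil$, so $x_j\le\ell_t$. Minimality gives
$$1/\lambda_j\le(1+\varepsilon)/\lambda^*+1/\lambda_1,\qquad1/\lambda_1\le20H/\varepsilon^2 .$$
Substituting these bounds proves the theorem. ∎

## Appendix F: Proofs of the Lower Bounds

### F.1 Proof of Theorem 3.6(a)

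Let $\mu=\tau\iota/(4n)$. Consider the chain on $\{0,1\}$ that starts at $0$ and, at each step, is resampled from $\mathrm{Bernoulli}(\mu)$ with probability $1/\tau$. It belongs to $\mathcal C(\tau)$. Its outputs are all zero with probability
$$(1-\iota/(4n))^n\ge e^{-\iota/2}=\sqrt{\delta/6}.$$
On all-zero data, an honest interval therefore misses $\mu$ with probability at most $\sqrt{6\delta}$. It misses $0$ with probability at most $\delta$, by honesty on the constant chain. For small $\delta$, it contains both points with probability at least $1/2$. ∎

### F.2 The Token Chain

We use signs $Y_t=2X_t-1$, which doubles all widths and standard deviations. Let $N$ exceed a sufficiently large universal constant, and set
$$L=\big\lfloor\tfrac18\log_{64}N\big\rfloor,\quad q=\frac1{10\sqrt{NL}},\quad\theta_k=q(1-q)^{k-1},\quad\Theta=\sum_{k=1}^L\theta_k\asymp\sqrt{\frac{\log N}N}.$$
Note that $p:=q\,64^L\le N^{-3/8}$.

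Fix $a$ with $|a|\le1/4$. The state consists of the current sign and a list of tokens. Each token records a sign, its age, and the number of steps until it is due. The chain starts with $Y_0=1$ and no tokens. Step $t$ proceeds as follows.

1. Each token survives independently with probability $1/64$.
2. If some surviving token is due at time $t$, then $Y_t$ is the sign of the youngest such token. Otherwise $Y_t$ is a fresh sign with mean $a$. Tokens due at $t$ are removed.
3. For each $k\le L$, independently with probability $q\,64^k$, a token with sign $Y_t$ is launched, due at time $t+k$.
4. If there are now at least $12$ tokens, all are deleted. We call this an *overflow*.

From any state, with probability at least $1-11/64-Lp\ge3/4$, all tokens die and none is launched. So any two one-step transition laws are within total variation $1/4$, and the chain lies in $\mathcal C(1)$.

Every output is a copy of a fresh sign, and which one is copied does not depend on the signs. Hence the stationary mean is $a$.

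Let $\mathbb P_a$ be the law of the outputs, and let $\mathbb Q_a$ be their law when rule 4 is omitted. Let $\mathbb U$ be the law of independent fair signs.

**Lemma F.1.** Consider the first $n'\le2N^2$ outputs.

(i) Under $\mathbb Q_a$, we have $\mathbb E[Y_t\mid Y_{<t}]=m_t+a(1-\Theta_t)$. Here $m_t=\sum_k\theta_kY_{t-k}$ and $\Theta_t=\sum_k\theta_k$, with both sums over $1\le k\le\min\{L,t-1\}$.

(ii) $\mathbb P_a\ge(1-2/N)\,\mathbb Q_a$.

(iii) $\mathrm{KL}(\mathbb Q_0\|\mathbb U)\le n'/(50N)$.

(iv) The token chain with $a=0$ has asymptotic standard deviation $\sigma_0\ge1+\Theta/4$.

*Proof.* (i) Without rule 4, each potential token arrives independently with probability $q$. The launch and survival coins of the tokens due at $t$ affect no earlier output. The youngest arriving token has delay $k$ with probability $\theta_k$.

(ii) Omit rule 4, and let $\omega_t$ collect the coins of the tokens due at $t$. The joint law of the coins and the outputs $y$ is the product of the priors of the $\omega_t$ and the factors $\Pr(y_t\mid\omega_t,y_{<t})$. Given $y$, the $\omega_t$ are therefore independent. The posterior of each is at most $4$ times its prior, because $\mathbb Q_a(y_t\mid y_{<t})\ge1/4$.

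An overflow at time $t$ requires $12$ of the at most $L^2$ possible launches of the last $L$ steps. Given $y$, this has probability at most $(4L^2p)^{12}\le N^{-3}$. The processes with and without rule 4 agree until the first overflow. A union bound over $t$ proves (ii).

(iii) The divergence of a sign with mean $m$ from a fair sign is at most $m^2$. Under $\mathbb Q_0$, distinct outputs have correlation at most $\Theta$ in absolute value, since $|m_t|\le\Theta$. Thus
$$\mathbb Em_t^2\le q^2(L+L^2\Theta)\le2q^2L=1/(50N).$$
The chain rule gives (iii).

(iv) By (i) and induction, all correlations under $\mathbb Q_0$ are nonnegative. Consequently $\mathbb EY_sY_{s-k}\ge\theta_k$ for $k\le L<s$. For $t=\lfloor N^2\rfloor$ and $S_t=Y_1+\dots+Y_t$,
$$\mathbb E_{\mathbb Q_0}S_t^2\ge t+2(t-L)\Theta\ge t(1+\Theta).$$
For the token chain, (1) with $\tau=1$ gives $\mathbb EM_t^2=\mathbb EV_t\le t\sigma_0^2+C$, and also $|S_t-M_t|\le C$. Combining these with (ii),
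$$\sigma_0\ge\sqrt{(1-2/N)(1+\Theta)}-C/N\ge1+\Theta/4 .\qquad∎$$

### F.3 Proof of Theorem 3.6(b)

Take $N=n/\iota\in[\iota,\iota+1]$. Then $n\le N^2$, and $N$ is large when $\delta_0$ is small. Let
$$a=(1+\Theta/4)\sqrt{2\iota/n}.$$
For large $N$ we have $a\le\Theta\le1/4$.

Let $E_0$ be the event that the half-width is at least $a$. Let $E_\pm$ be the events that the interval misses $\pm a$. At least one of these three events always occurs. Suppose that $\mathbb U(E_0)\le\delta$. We show that each event then has $\mathbb Q_0$-probability below $1/4$, which is a contradiction.

By Lemmas A.3 and F.1(iii),
$$\mathbb Q_0(E_0)\le\frac{\iota/50+\log2}{\iota-\log6}<\frac14 .$$

Since $\mathcal C(1)\subseteq\mathcal C(\tau)$, honesty and Lemma F.1(ii) give $\mathbb Q_a(E_+)\le2\delta$. Let $\mathcal L=\log(d\mathbb Q_0/d\mathbb Q_a)$. By Lemma F.1(i), it is a sum of $n$ terms, each at most $2a$ in absolute value.

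The divergence between signs with means $m,m'\in[-2\Theta,2\Theta]$ is at most $(m-m')^2/(2(1-4\Theta^2))$. So under $\mathbb Q_0$, each term with $t>L$ has conditional mean at most
$$\frac{a^2(1-\Theta)^2}{2(1-4\Theta^2)}\le\frac{a^2(1-\Theta)}2 .$$
Each of the first $L$ terms has conditional mean at most $a^2$. By Chebyshev's inequality for the martingale part, with $\mathbb Q_0$-probability at least $8/9$,
$$\mathcal L\le\tfrac12na^2(1-\Theta)+La^2+6a\sqrt n\le\iota-\iota\Theta/2+C\sqrt\iota\le\iota-5 .$$
The last step holds for small $\delta_0$, because $\iota\Theta\asymp\sqrt{\iota\log\iota}$. Hence
$$\mathbb Q_0(E_+)\le\tfrac19+2\delta e^{\iota-5}=\tfrac19+12e^{-5}<\tfrac14 .$$
The event $E_-$ is handled symmetrically.

We conclude that $\mathbb U(E_0)>\delta$. Fair signs have $\sigma=1$, and $a-\sqrt{2\iota/n}\asymp\iota\sqrt{\log\iota}/n$. Rescaling to $[0,1]$ proves the claim. ∎

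### F.4 Proof of Theorem 3.7

Take $N=n/(\tau\iota)\ge C\iota$. Consider the chain of independent fair signs and the token chain with $a=0$, both started with $Y_0=1$. Slow both down by replacing each kernel $P$ with $(1-1/\tau)I+P/\tau$. The slowed chains lie in $\mathcal C(\tau)$, since $(1-3/(4\tau))^\tau<1/2$.

For a centered sign-valued function $f$, we have $\sigma^2=2\langle f,(I-P)^{-1}f\rangle_\pi-1$. Slowing down therefore changes $\sigma^2$ to $\tau(\sigma^2+1)-1$. By Lemma F.1(iv), the two asymptotic standard deviations differ by at least
$$c\sqrt\tau\,\Theta\asymp\tau\sqrt{\iota\Lambda/n}.$$

Suppose an estimator has error below half of this gap with probability at least $1-\delta$ on both chains. It then gives a test between them with both error probabilities at most $\delta$.

With probability at least $1/2$, a slowed chain makes at most $n'=\lfloor2n/\tau\rfloor\le2N^2$ moves. This event is independent of the underlying chain. Given the event, the observations can be simulated from $Y_1,\dots,Y_{n'}$. We thus obtain a test on $n'$ outputs with error at most $2\delta$ under each of $\mathbb U$ and $\mathbb P_0$. By Lemma F.1(ii), its error under $\mathbb Q_0$ is at most $4\delta$.

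Lemmas A.3 and F.1(iii) now give
$$6\delta\ge\tfrac12e^{-\iota/25}=\tfrac12(\delta/6)^{1/25},$$
which is false for $\delta\le1/20$. ∎
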